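\documentclass[a4paper]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\title{The rest is silence:\\
Optimal claim reporting and the collapse of linear credibility under persistent risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\lb}{\bar\lambda}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\maketitle

\section*{Abstract}
We determine how much insurance is left when policyholders choose which losses to report and the insurer rates them on their reports. The horizon is finite and there is no discounting. Losses arrive according to a Cox process whose intensity has a nonnegative, nonincreasing and convex covariance function. Their sizes have a continuous distribution with unbounded support and finite variance.

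For full cover at unloaded linear credibility premiums based on claim counts, we show that equilibria exist and do not depend on the policyholder's utility function. In every equilibrium, the insured share of the losses tends to zero with growing horizon if and only if the covariance function is not integrable. We find its exact order for Pareto-type losses. For a risk that is constant in time, the equilibrium is unique and explicit, and with exponential losses the expected number of reported claims is only logarithmic in the horizon.

For policyholders who minimize expected cost, and for gamma or log-Gaussian intensities, we also prove a trade-off between fairness and risk transfer, both measured by variances, which holds for every tariff. It is sharp in the Poisson--gamma model: there, no bonus-malus system improves on flat premiums with deductibles.

\section{Introduction}
Experience rating is meant to charge each policyholder for their own risk. The insurer cannot observe this risk, so it estimates the claim frequency from the claims record and adjusts the premium accordingly. The standard estimator is the linear credibility formula of \cite{Buhlmann}. In the Poisson--gamma model it coincides with the Bayes estimator and yields the classical optimal bonus-malus system, see \cite{Lemaire}. Versions for a risk that changes over time are studied by \cite{Pinquet}.

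The record, however, is written by the policyholder, who keeps quiet about a loss if reporting it costs more than it pays. This hunger for bonuses makes the rating problem circular. The tariff determines which losses are reported, and the reported losses determine what the tariff should be. We ask what remains of the insurance once both requirements are met.

Most of the literature treats the first half of the circle. For a given tariff, optimal reporting barriers are studied by \cite{Lanzenauer}, \cite{DePril} and \cite{Cao}, among others. Our starting point is the work of \cite{EnziThonhauser}. They consider a contract in continuous time with a finite horizon, an insurer who sees only the reported claims, and a policyholder who maximizes a function of terminal wealth. For a given two-class tariff, they characterize the value function and compute barriers numerically. We keep these three features and let the premium be determined by the reports.

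Less is known about the full circle. The idea of letting a credibility formula allow for bonus hunger goes back to \cite{Norberg} and \cite{Sundt}, who work in discrete time. \cite{HosiosPeters} study underreporting in a two-period model without commitment. \cite{LudkovskiYoung} formulate an equilibrium with Bayesian rating and compute it for two periods and a risk-neutral buyer. \cite{Liang} give conditions under which two insurers with two-class systems have equilibrium premiums. The underlying incentive, to distort the data from which a market learns, is that of the career concerns model of \cite{Holmstrom}. To our knowledge, the amount of insurance that survives in a long relationship has not been determined.

In this contribution, we determine it for unloaded linear credibility premiums based on claim counts, without discounting. The loss intensity may be any process with constant mean and a nonnegative, nonincreasing and convex covariance function. Loss sizes are continuous and unbounded with finite variance, and the utility function is any increasing function. The answer is governed by one number $D$, which up to a factor of two is the overdispersion of the true number of losses. In every equilibrium, the insured share of the losses tends to zero if and only if $D\to\infty$. Over long horizons, credibility rating therefore breaks down exactly when the risk has long memory. This includes the permanent differences between policyholders for which it was designed. For a Pareto tail with index $\tau>2$, the insured share is of order $D^{-(1-1/\tau)}$. For exponential losses, the fraction of losses that are reported lies asymptotically between $(\log D)/D$ and $(\log D)^2/D$, and both orders occur.

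We then ask whether a different tariff could do better. Here we assume that the policyholder minimizes expected cost and that the intensity is gamma distributed or log-Gaussian. We show that a tariff which removes almost all cross-subsidy between good and bad risks removes almost none of the variance borne by the individual. The tariff may depend on the times and sizes of all reported claims in any way. In the Poisson--gamma model, we obtain the exact efficient frontier, and it is attained by flat premiums with deductibles. Replacing bonus-malus systems by deductibles was proposed by \cite{Holtan94}, and the two are compared in an expected utility model by \cite{Holtan01}. Our result is in the spirit of \cite{Arrow}, but it also accounts for fairness between risk types, which is the usual argument for experience rating.

The paper is organized as follows. Section~\ref{sec:model} introduces the model and the notion of equilibrium. Section~\ref{sec:kernel} proves a positivity property of the linear filter, which Section~\ref{sec:equation} uses to characterize equilibria and to show their existence. Section~\ref{sec:volume} contains the main theorem, and Section~\ref{sec:general} treats arbitrary tariffs. In Section~\ref{sec:examples}, we solve two examples.

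\section{Model setup}
\label{sec:model}
The policyholder is insured during $[0,T]$. Their risk is described by a nonnegative measurable process $\lambda=(\lambda_t)_{t\geq0}$ with
\begin{equation*}
\E[\lambda_t]=\lb>0,\qquad \Cov(\lambda_s,\lambda_t)=\lb\,K(|t-s|).
\end{equation*}
Throughout, $K:[0,\infty)\to[0,\infty)$ is continuous, nonincreasing and convex, with $K(0)>0$. A constant $K$ corresponds to the classical mixed Poisson model. Exponentially and polynomially decaying correlations are covered as well.

Given $\lambda$, losses occur at the jump times $T_j$ of a Poisson process $N$ with intensity $\lambda_t$. Their sizes $Y_j$ are i.i.d.\ and independent of $(\lambda,N)$. We assume that their distribution function $F$ is continuous, that $F(0)=0$ and $F(y)<1$ for all $y$, and that $\E[Y^2]<\infty$. We write $\mu=\E[Y]$ and $Z_T=\sum_{j=1}^{N_T}Y_j$. For $b\in\mathbb{R}$, let
\begin{equation*}
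p(b)=\Prob(Y>b),\qquad g(b)=\E[(Y-b)_+],\qquad c(b)=\E[Y\mathbf{1}_{\{Y>b\}}]=g(b)+b\,p(b).
\end{equation*}
The central parameter is
\begin{equation*}
D=\int_0^TK(u)\diff u.
\end{equation*}
We have $\Var(\int_0^T\lambda_t\diff t)=2\lb\int_0^T(T-u)K(u)\diff u$, and both factors of the integrand are nonincreasing. Hence,
\begin{equation}
\label{eq:dispersion}
\lb TD\leq\Var\Big(\int_0^T\lambda_t\diff t\Big)\leq2\lb TD,
\end{equation}
which means that the overdispersion $\Var(N_T)/\E[N_T]-1$ lies between $D$ and $2D$.

A loss is either reported immediately and paid in full, or never reported. Let $M$ be the counting process of the reported claims. A \textit{linear tariff} charges the premium rate
\begin{equation*}
\pi_t=a(t)+\int_{[0,t)}q(t,s)\diff M_s,
\end{equation*}
where $a$ and $q$ are bounded measurable functions of arbitrary sign. A claim reported at time $s$ raises the total premium by
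\begin{equation}
\label{eq:surcharge}
b_s=\int_s^Tq(t,s)\diff t.
\end{equation}
Apart from the constant $\int_0^Ta(t)\diff t$, the policyholder thus pays $b_{T_j}$ for a reported loss and $Y_j$ for a hidden one. Reporting exactly when $Y_j>b_{T_j}$ maximizes terminal wealth path by path, and ties have probability zero. This barrier strategy is therefore optimal for every increasing utility function, whatever the policyholder knows about $\lambda$.

Under this strategy, $M$ is a Cox process with intensity $\lambda_tp(b_t)$, and the insurer pays claims at the expected rate $\lambda_tc(b_t)$. The \textit{credibility premium} at time $t$ is the orthogonal projection of $\lambda_tc(b_t)$ onto the closed subspace of $L^2(\Prob)$ spanned by the constants and the integrals $\int_{[0,t)}\varphi\diff M$ with deterministic bounded $\varphi$.

We call a bounded measurable function $b:[0,T]\to\mathbb{R}$ an \textit{equilibrium} if the credibility premiums under the barrier $b$ form a linear tariff which satisfies \eqref{eq:surcharge} for almost all $s$. Functions that agree almost everywhere are identified. We measure the volume of insurance by
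\begin{equation*}
\bar p=\frac1T\int_0^Tp(b_t)\diff t,\qquad S=\frac1{\mu T}\int_0^Tc(b_t)\diff t,\qquad \bar g=\frac1T\int_0^Tg(b_t)\diff t.
\end{equation*}
Here, $\bar p=\E[M_T]/\E[N_T]$ is the fraction of losses that are reported. The \textit{insured share} $S$ is the expected amount paid by the insurer divided by $\E[Z_T]$. Finally, $\bar g$ is the mean indemnity per loss, net of the premium increase it causes.

\section{Positivity of the innovation kernel}
\label{sec:kernel}
The weight of a claim in later premiums depends on the whole reporting strategy, which is unknown. We therefore need bounds that hold for all reporting probabilities at once. We start with a positivity argument of a standard type for Volterra equations, see \cite{GLS} for the general theory.

\begin{lemma}
\label{lem:volterra}
Let $p:[0,t]\to[0,1]$ be measurable. Let $\kappa(s,u)$, $0\leq u\leq s\leq t$, be continuous, nonnegative and nonincreasing in $s$, and let $f$ be continuous, nonnegative and nondecreasing. Then the unique continuous solution of
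\begin{equation}
\label{eq:volterra}
\varphi(s)+\int_0^s\kappa(s,u)p_u\varphi(u)\diff u=f(s),\qquad s\in[0,t],
\end{equation}
satisfies $0\leq\varphi\leq f$.
\end{lemma}

\begin{proof}
The solution is given by a uniformly convergent Neumann series and depends continuously on $f$. We may therefore assume that $\varphi(0)=f(0)>0$. Suppose that $\varphi$ has a first zero $s_1$. For $s<s_1$,
\begin{align*}
-\varphi(s)&=f(s_1)-f(s)+\int_0^s\big(\kappa(s,u)-\kappa(s_1,u)\big)p_u\varphi(u)\diff u-\int_s^{s_1}\kappa(s_1,u)p_u\varphi(u)\diff u\\
&\geq-\|\kappa\|_\infty\int_s^{s_1}\varphi(u)\diff u.
\end{align*}
Gronwall's inequality, applied backwards from $s_1$, gives $\varphi=0$ on $[0,s_1]$. This is a contradiction. Hence $\varphi\geq0$, and then $\varphi\leq f$ by \eqref{eq:volterra}.
\end{proof}

Let $\Delta=\{(t,s)\,|\,0\leq s\leq t\leq T\}$. The function $\ell$ in the next lemma is the weight which the linear predictor of $\lambda_t$ gives to the innovation at time $s$. Its sign comes from the convexity of $K$.

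\begin{lemma}
\label{lem:kernel}
For every measurable $p:[0,T]\to[0,1]$, there is a unique continuous function $\ell=\ell^p$ on $\Delta$ with
\begin{equation}
\label{eq:ell}
\ell(t,s)+\int_0^s\ell(t,u)\ell(s,u)p_u\diff u=K(t-s).
\end{equation}
It satisfies
\begin{equation}
\label{eq:ellbound}
0\leq\ell(t,s)\leq K(t-s).
\end{equation}
Moreover, the family of all $\ell^p$ is equicontinuous, and $p\mapsto\ell^p$ is continuous from $L^1[0,T]$ to $C(\Delta)$.
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be the closed set of all $\kappa\in C(\Delta)$ which satisfy \eqref{eq:ellbound} and are nonincreasing in the first variable. For $\kappa\in\mathcal{C}$, let $(\Psi\kappa)(t,\cdot)$ be the solution of \eqref{eq:volterra} with $f(s)=K(t-s)$. The Neumann series shows that $\Psi\kappa\in C(\Delta)$, and $\Psi\kappa$ satisfies \eqref{eq:ellbound} by Lemma~\ref{lem:volterra}.

For $t<t'$, the difference $(\Psi\kappa)(t,\cdot)-(\Psi\kappa)(t',\cdot)$ solves \eqref{eq:volterra} with $f(s)=K(t-s)-K(t'-s)$. This $f$ is nonnegative because $K$ is nonincreasing, and nondecreasing because $K$ is convex. A second application of Lemma~\ref{lem:volterra} yields
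\begin{equation}
\label{eq:modulus}
0\leq(\Psi\kappa)(t,s)-(\Psi\kappa)(t',s)\leq K(0)-K(t'-t).
\end{equation}
Thus, $\Psi$ maps $\mathcal{C}$ into itself.

We use the norm $\|\kappa\|_*=\sup_\Delta e^{-3K(0)s}|\kappa(t,s)|$. All functions in $\mathcal{C}$ are bounded by $K(0)$, so subtracting the equations for $\kappa$ and $\kappa'$ gives
\begin{equation*}
\|\Psi\kappa-\Psi\kappa'\|_*\leq\tfrac13\|\Psi\kappa-\Psi\kappa'\|_*+\tfrac13\|\kappa-\kappa'\|_*.
\end{equation*}
Therefore $\Psi$ is a contraction, and its fixed point solves \eqref{eq:ell}. Uniqueness among all continuous solutions follows from Gronwall's inequality. In the same way, $\delta(s)=\sup_{t\geq s}|\ell^p(t,s)-\ell^{p'}(t,s)|$ satisfies
\begin{equation*}
\delta(s)\leq K(0)^2\|p-p'\|_{L^1}+2K(0)\int_0^s\delta(u)\diff u,
\end{equation*}
which shows the continuity in $p$. Finally, \eqref{eq:modulus} is a common modulus of continuity in the first variable. Inserting it into \eqref{eq:ell} gives one in the second variable.
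\end{proof}

\section{Characterization via an integral equation}
\label{sec:equation}
For a bounded measurable $b$, we abbreviate $p_t=p(b_t)$, $g_t=g(b_t)$ and $c_t=c(b_t)$. On $L^2[0,T]$, let $P$ be the multiplication by $p_t$, let $\Kop$ be the integral operator with kernel $K(|t-s|)$, and let $(Lf)(t)=\int_0^t\ell^p(t,s)f(s)\diff s$. Then \eqref{eq:ell} reads
\begin{equation}
\label{eq:factor}
\Kop=L+L^*+LPL^*.
\end{equation}
This is the innovations factorization of linear filtering, see \cite{Kailath}. For the linear estimation of Cox intensities, see \cite{Grandell}. In terms of $L$, the equilibrium condition takes a simple form.

\begin{thm}
\label{thm:equation}
A bounded measurable function $b$ is an equilibrium if and only if
\begin{equation}
\label{eq:equilibrium}
b_s=\int_s^T\ell^{p}(t,s)\,g(b_t)\diff t,\qquad\text{where }p_t=p(b_t),
\end{equation}
for almost all $s\in[0,T]$. At least one equilibrium exists.
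\end{thm}

\begin{proof}
We first compute the credibility premium under a given barrier $b$. Define
\begin{equation*}
Q=L(I+PL)^{-1}=L-LPL+LPLPL-\dots
\end{equation*}
This is a Volterra operator with a continuous kernel $k$ on $\Delta$. Since $Q+QPL=L$, we get from \eqref{eq:factor} that
\begin{equation*}
Q+QP\Kop=(Q+QPL)+(Q+QPL)PL^*=L+LPL^*=\Kop-L^*.
\end{equation*}
The kernel of $L^*$ vanishes for $s<t$, and therefore
\begin{equation}
\label{eq:normal}
k(t,s)+\int_0^tk(t,u)p_uK(|u-s|)\diff u=K(t-s),\qquad(t,s)\in\Delta.
\end{equation}
For bounded $\varphi,\chi$ supported in $[0,t)$, conditioning on $\lambda$ gives
\begin{align*}
\Cov\Big(\int\varphi\diff M,\int\chi\diff M\Big)&=\lb\,\langle\varphi,(P+P\Kop P)\chi\rangle,\\
\Cov\Big(\int\varphi\diff M,\lambda_t\Big)&=\lb\int_0^t\varphi(s)p_sK(t-s)\diff s.
\end{align*}
Hence, \eqref{eq:normal} is the normal equation of the projection, and the credibility premium is
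\begin{equation}
\label{eq:premium}
\pi_t=c_t\Big(\lb+\int_{[0,t)}k(t,s)\,(\diff M_s-\lb p_s\diff s)\Big).
\end{equation}
This is a linear tariff with $q(t,s)=c_tk(t,s)$. The function $q$ is unique up to null sets, because $\Var(\int\varphi\diff M)\geq\lb\int\varphi(s)^2p_s\diff s$ and $p_s>0$.

Condition \eqref{eq:surcharge} now says that $b=Q^*c=Q^*(g+Pb)$. Since $Q^*=(I+L^*P)^{-1}L^*$, this is equivalent to
\begin{equation*}
b+L^*Pb=L^*g+L^*Pb,
\end{equation*}
that is, to $b=L^*g$. This is \eqref{eq:equilibrium}.

For the existence, we consider the closed convex set $\{b\in C[0,T]\,|\,0\leq b\leq\mu D\}$. By \eqref{eq:ellbound} and $0\leq g_t\leq\mu$, the right-hand side of \eqref{eq:equilibrium} maps this set into itself. By Lemma~\ref{lem:kernel} and the continuity of $F$, the map is continuous and its image is equicontinuous. Schauder's theorem provides a fixed point.
\end{proof}

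From now on we use the continuous version of an equilibrium, for which \eqref{eq:equilibrium} holds everywhere.

\section{Volume of insurance in equilibrium}
\label{sec:volume}
We bound the volume of insurance from both sides without solving \eqref{eq:equilibrium}. The convexity of $K$ enters once more through the following inequality.

\begin{lemma}
\label{lem:form}
For every bounded measurable $f$ on $[0,T]$, it holds that
\begin{equation*}
\langle f,\Kop f\rangle\geq\frac DT\Big(\int_0^Tf(t)\diff t\Big)^2.
\end{equation*}
\end{lemma}

\begin{proof}
For $u\in[0,T]$, we can write $K(u)=K(T)+\int_{(0,T]}(r-u)_+\,\nu(\diff r)$, where the nonnegative measure $\nu$ is given by $\nu((u,T])=-K'(u+)$ for $0<u<T$. Both sides of the claim are linear in $K$, and they agree if $K$ is constant. It remains to consider $K(u)=(r-u)_+$ with $0<r\leq T$, for which $D=r^2/2$. We extend $f$ by zero. Then, by the Cauchy--Schwarz inequality,
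\begin{equation*}
\langle f,\Kop f\rangle=\int_{-r}^T\Big(\int_x^{x+r}f(t)\diff t\Big)^2\diff x\geq\frac{r^2}{T+r}\Big(\int_0^Tf(t)\diff t\Big)^2,
\end{equation*}
and $T+r\leq2T$.
\end{proof}

For $b\geq0$, we define
\begin{equation*}
\psi(b)=2b\,g(b)+b^2p(b)=\E\big[(Y^2-(Y-b)^2)\mathbf{1}_{\{Y>b\}}\big]\leq\E[Y^2].
\end{equation*}

\begin{lemma}
\label{lem:bounds}
Every equilibrium satisfies $0\leq b\leq\mu D$ and
\begin{equation}
\label{eq:bounds}
g(D\bar g)\leq\bar g,\qquad D\bar g^2\leq\frac1T\int_0^T\psi(b_t)\diff t.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:equilibrium} and \eqref{eq:ellbound},
\begin{equation*}
0\leq b_s\leq\int_s^TK(t-s)g_t\diff t.
\end{equation*}
Thus $g_t\leq\mu$ and $b_s\leq\mu D$. Integrating over $s$ shows that the time average of $b$ is at most $D\bar g$. Since the function $g(\cdot)$ is convex and decreasing, Jensen's inequality gives the first part of \eqref{eq:bounds}.

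Next, we insert $L^*g=b$ into \eqref{eq:factor}. This eliminates the kernel $\ell$ and leaves the identity
\begin{equation*}
\langle g,\Kop g\rangle=2\langle g,b\rangle+\langle b,Pb\rangle=\int_0^T\psi(b_t)\diff t.
\end{equation*}
By Lemma~\ref{lem:form}, the left-hand side is at least $TD\bar g^2$.
\end{proof}

We can now state the main result. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with constants that depend only on $F$.

\begin{thm}
\label{thm:main}
Let the loss distribution $F$ be fixed. Under the assumptions of Section~\ref{sec:model}, the following holds.
\begin{enumerate}[(i)]
\item Along any sequence of horizons, intensity processes and equilibria,
\begin{equation*}
S\to0\quad\Longleftrightarrow\quad\bar p\to0\quad\Longleftrightarrow\quad D\to\infty.
\end{equation*}
In particular, let $K$ be fixed and $T\to\infty$. If $\int_0^\infty K(u)\diff u=\infty$, then $S$ tends to zero, uniformly over all equilibria. Otherwise, it stays bounded away from zero.
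\item If $p(y)\asymp(1+y)^{-\tau}$ for $y\geq0$ and some $\tau>2$, then every equilibrium with $D\geq1$ satisfies
\begin{equation*}
S\asymp D^{-(1-1/\tau)}.
\end{equation*}
\item If $F$ is exponential, then every equilibrium satisfies
\begin{equation}
\label{eq:exp}
x\leq D\bar p\leq x(x+2),\qquad\text{where }x=\log(1/\bar p).
\end{equation}
Consequently, as $D\to\infty$,
\begin{equation*}
(1+o(1))\frac{\log D}{D}\leq\bar p\leq(1+o(1))\frac{(\log D)^2}{D}.
\end{equation*}
\end{enumerate}
\end{thm}

\begin{proof}
We start with (i). Since $b\leq\mu D$, we have $\bar p\geq p(\mu D)>0$ and $S\geq c(\mu D)/\mu>0$. So each of $S\to0$ and $\bar p\to0$ forces $D\to\infty$. Conversely, \eqref{eq:bounds} gives $\bar g\leq(\E[Y^2]/D)^{1/2}$. For any $y>0$, the fraction of time during which $b_t\leq y$ is at most $\bar g/g(y)$. Therefore,
\begin{equation*}
\bar p\leq\frac{\bar g}{g(y)}+p(y),\qquad S\leq\frac{\bar g}{g(y)}+\frac{c(y)}{\mu}.
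\end{equation*}
We let first $D\to\infty$ and then $y\to\infty$.

In case (ii), we have $g(y)\asymp c(y)\asymp(1+y)^{1-\tau}$, so that $S\asymp\bar g$. Further, $\psi(y)\leq2yc(y)\lesssim g(y)^{(\tau-2)/(\tau-1)}$. The exponent lies in $(0,1)$. Hence, \eqref{eq:bounds} and Jensen's inequality yield $D\bar g^2\lesssim\bar g^{(\tau-2)/(\tau-1)}$, which is the upper bound $\bar g\lesssim D^{-(1-1/\tau)}$. The first part of \eqref{eq:bounds} gives $(1+D\bar g)^{1-\tau}\lesssim\bar g$. If $D\bar g\leq1$, this implies $1\lesssim\bar g$, and otherwise it implies $D^{1-\tau}\lesssim\bar g^{\tau}$. In both cases the lower bound follows.

In case (iii), we have $g(y)=\mu p(y)=\mu e^{-y/\mu}$ and thus $\bar g=\mu\bar p$. The first part of \eqref{eq:bounds} becomes $e^{-D\bar p}\leq\bar p$, that is, $x\leq D\bar p$. Moreover, $\psi(y)=\mu^2\chi(p(y))$ with $\chi(v)=v\,((\log v)^2-2\log v)$. Since $\chi''(v)=2(\log v)/v\leq0$ on $(0,1]$, the second part of \eqref{eq:bounds} gives
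\begin{equation*}
D\bar p^2\leq\chi(\bar p)=\bar p\,x(x+2).
\end{equation*}
Finally, \eqref{eq:exp} means that $xe^x\leq D\leq x(x+2)e^x$, so $x\sim\log D$ as $D\to\infty$.
\end{proof}

\begin{remark}
Let the losses be exponential and $K(u)=(1+u)^{-\theta}$ with $0\leq\theta<1$. Then the expected number of losses is $\lb T$, but the expected number of reported claims lies between constant multiples of $T^\theta\log T$ and $T^\theta(\log T)^2$ for large $T$.
\end{remark}

\section{Arbitrary tariffs}
\label{sec:general}
One may hope to avoid the collapse with a nonlinear tariff, or with one that uses claim sizes. We now allow all of these. A \textit{tariff} is any measurable rule which assigns a net transfer $X$ to the list of reported claim times and sizes. Here, $X$ is the sum of all indemnities minus the sum of all premiums. This includes bonus-malus systems with any number of classes, and the waiting times and deductibles of \cite{EnziThonhauser}.

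A strategy decides on each loss when it occurs. It may use the losses so far and independent randomization. Either all strategies may also use the path of $\lambda$ so far, or none may; the results hold in both cases. In general there is no longer a pathwise optimal strategy, and in this section the policyholder minimizes expected cost. We call a strategy \textit{optimal} if its transfer satisfies $\E[X^2]<\infty$ and $\E[X]\geq\E[X']$ for every strategy with an integrable transfer $X'$.

The cross-subsidy to a policyholder with risk $\lambda$ is $R=\E[X\,|\,\lambda]$. We rate a tariff by the two numbers
\begin{equation*}
U=\frac{\Var(R)}{\mu^2\Var(\int_0^T\lambda_t\diff t)},\qquad V=\frac{\E[\Var(Z_T-X\,|\,\lambda)]}{\lb T\,\E[Y^2]}.
\end{equation*}
The first measures its unfairness and the second the risk it leaves with the policyholder. Full cover at a flat premium has $(U,V)=(1,0)$, and no insurance has $(U,V)=(0,1)$. If reporting were compulsory, full cover with a charge of $\mu$ per claim would have $U=0$ and $V=\mu^2/\E[Y^2]<1$. We will see that strategic reporting rules this out.

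We consider two models for the intensity, each with a constant $C$.
\begin{enumerate}[(a)]
\item The intensity is constant in time and gamma distributed with shape $\alpha$ and rate $\beta$. We set $C=1$.
\item It holds that $\lambda_t=\lb\exp(\Gamma_t-\rho(0)/2)$, where $\Gamma$ is a centered stationary Gaussian process whose covariance function $\rho$ has the properties required of $K$. Then $K=\lb(e^\rho-1)$, and we set $C=2e^{\rho(0)/2}$.
\end{enumerate}
The next lemma expresses that in both models it is hard to detect a small proportional reduction of the intensity.

\begin{lemma}
\label{lem:score}
In both models, we can write $\lambda_t=\zeta_te^{\eta_t\Theta}$ on $[0,T]$, where $\eta$ is deterministic with $1\leq\eta\leq2$, and $\Theta$ is a function of $\lambda$ which is independent of the process $\zeta$ and has a positive density $f$. Moreover, $A_\varepsilon=f(\Theta+\varepsilon)/f(\Theta)$ satisfies $(1-A_\varepsilon)/\varepsilon\to\xi$ in $L^2$ as $\varepsilon\downarrow0$, where
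\begin{equation}
\label{eq:fisher}
\E[\xi]=0,\qquad\E[\xi^2]\,\Var\Big(\int_0^T\lambda_t\diff t\Big)\leq(C\lb T)^2.
\end{equation}
\end{lemma}

\begin{proof}
In model (a), we take $\Theta=\log\lambda$ and $\eta=\zeta=1$. Then $A_\varepsilon=\exp(\alpha\varepsilon-\beta\lambda(e^\varepsilon-1))$, and dominated convergence gives $\xi=\beta\lambda-\alpha$. Since $\E[\xi^2]=\alpha$, $\Var(\lambda)=\alpha/\beta^2$ and $\lb=\alpha/\beta$, we have equality in \eqref{eq:fisher}.

In model (b), let $G=\int_0^T\Gamma_t\diff t$ and
\begin{equation*}
w(t)=\Cov(\Gamma_t,G)=\int_0^t\rho(u)\diff u+\int_0^{T-t}\rho(u)\diff u.
\end{equation*}
Since $\rho$ is nonnegative and nonincreasing, $w(0)\leq w(t)\leq2w(0)$. In particular, $0<\Var(G)\leq2Tw(0)$. We take $\eta_t=w(t)/w(0)$ and $\Theta=w(0)G/\Var(G)$. Then $\Gamma-\eta\Theta$ is uncorrelated with $\Theta$ and hence independent of it. As $\Theta$ is centered normal, dominated convergence gives $\xi=\Theta/\Var(\Theta)$, and so $\E[\xi^2]=\Var(G)/w(0)^2\leq2T/w(0)$. Finally, $K\leq\lb e^{\rho(0)}\rho$ implies $D\leq\lb e^{\rho(0)}w(0)$, and \eqref{eq:fisher} follows from \eqref{eq:dispersion}.
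\end{proof}

The proof of the following theorem lets the policyholder imitate a slightly better risk. Such imitation arguments are familiar from adverse selection \citep{RothschildStiglitz}. We combine one with a score calculation as in the van Trees inequality \citep{GillLevit}.

\begin{thm}
\label{thm:general}
In models (a) and (b), for every horizon, every tariff and every optimal strategy, it holds that
\begin{equation}
\label{eq:tradeoff}
1-V\leq\inf_{d>0}\frac{\E[(Y-d)_+^2]+2C\mu d\sqrt U}{\E[Y^2]}.
\end{equation}
The right-hand side tends to zero as $U\to0$.
\end{thm}

\begin{proof}
We fix $d>0$, $n\in\mathbb{N}$ and $\varepsilon\in(0,1]$, and we set $\varphi(y)=\min(y/d,1)$ and
\begin{equation*}
\lambda^\varepsilon_t=\lambda_te^{-\varepsilon\eta_t}=\zeta_te^{\eta_t(\Theta-\varepsilon)}.
\end{equation*}
Consider the following strategy. A loss of size $y$ at time $t$ is kept with probability $\exp(\varepsilon\varphi(y)-\varepsilon\eta_t)$ as long as fewer than $n$ losses have been kept, and with probability $\exp(-\varepsilon\eta_t)$ afterwards. These are probabilities because $\varphi\leq1\leq\eta$. All other losses are hidden and ignored. To the kept losses, the policyholder applies the optimal strategy, with $\lambda^\varepsilon$ in place of $\lambda$ if that strategy uses the intensity.

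Given $\lambda$, the kept losses have intensity $\lambda_t^\varepsilon e^{\varepsilon\varphi(y)}\diff F(y)\diff t$ up to the $n$-th of them, and $\lambda_t^\varepsilon\diff F(y)\diff t$ afterwards. Further, $\Theta-\varepsilon$ has density $f(\cdot+\varepsilon)$. By the likelihood formula for marked point processes, the joint law of $\Theta-\varepsilon$, $\zeta$ and the kept losses has density $A_\varepsilon B_\varepsilon$ with respect to the joint law of $\Theta$, $\zeta$ and all losses. Here,
\begin{equation*}
B_\varepsilon=\exp\Big(\varepsilon\sum_{j=1}^{N_T\wedge n}\varphi(Y_j)-\Lambda_n\,\E\big[e^{\varepsilon\varphi(Y)}-1\big]\Big),\qquad\Lambda_n=\int_0^{T\wedge T_n}\lambda_t\diff t.
\end{equation*}
Since $B_\varepsilon\leq e^n$ and $A_\varepsilon,X\in L^2$, the transfer of the new strategy is integrable, with mean $\E[XA_\varepsilon B_\varepsilon]$. Optimality gives
\begin{equation}
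\label{eq:deviation}
\E[X(A_\varepsilon B_\varepsilon-1)]\leq0.
\end{equation}

The derivative of $B_\varepsilon$ at $\varepsilon=0$ is
\begin{equation*}
W_n=\sum_{j=1}^{N_T\wedge n}\varphi(Y_j)-\Lambda_n\E[\varphi(Y)],
\end{equation*}
and $\E[W_n^2\,|\,\lambda]\leq n$. On $[0,1]$, the second derivative is bounded in absolute value by $e^n((n+e\Lambda_n)^2+e\Lambda_n)$. Given $\lambda$, the variable $\Lambda_n$ is stochastically dominated by a sum of $n$ independent standard exponential variables. Hence, there is a constant $C_n$ with
\begin{equation*}
\E\Big[\Big(\frac{B_\varepsilon-1}{\varepsilon}-W_n\Big)^2\,\Big|\,\lambda\Big]\leq C_n\varepsilon^2.
\end{equation*}
As $A_\varepsilon$ is a function of $\lambda$, Lemma~\ref{lem:score} now shows that
\begin{equation*}
\frac{A_\varepsilon B_\varepsilon-1}{\varepsilon}=\frac{A_\varepsilon-1}{\varepsilon}+A_\varepsilon\frac{B_\varepsilon-1}{\varepsilon}\longrightarrow-\xi+W_n\quad\text{in }L^2.
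\end{equation*}
So \eqref{eq:deviation} implies $\E[XW_n]\leq\E[X\xi]=\Cov(R,\xi)$. Let
\begin{equation*}
W=\sum_{j=1}^{N_T}\varphi(Y_j)-\E[\varphi(Y)]\int_0^T\lambda_t\diff t.
\end{equation*}
Then $\E[(W-W_n)^2]\leq\E[(N_T-n)_+]\to0$ as $n\to\infty$. With the Cauchy--Schwarz inequality and \eqref{eq:fisher}, we arrive at
\begin{equation}
\label{eq:covbound}
\E[XW]\leq C\mu\lb T\sqrt U.
\end{equation}

Finally, let $\Xi=Z_T-X-\E[Z_T-X\,|\,\lambda]$. Since $\E[W\,|\,\lambda]=0$, we have
\begin{equation*}
\E[\Xi W]=\lb T\,\E[Y\varphi(Y)]-\E[XW],\qquad\E[W^2]=\lb T\,\E[\varphi(Y)^2].
\end{equation*}
We take expectations in $\Xi^2\geq2d\,\Xi W-d^2W^2$, use \eqref{eq:covbound} and divide by $\lb T$. This gives
\begin{equation*}
V\,\E[Y^2]\geq\E\big[2Y(Y\wedge d)-(Y\wedge d)^2\big]-2C\mu d\sqrt U=\E[Y^2]-\E[(Y-d)_+^2]-2C\mu d\sqrt U,
\end{equation*}
which is \eqref{eq:tradeoff}. The last assertion holds because $\E[(Y-d)_+^2]\to0$ as $d\to\infty$.
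\end{proof}

In the Poisson--gamma model, the inequality is sharp and identifies the best tariffs.

\begin{corollary}
\label{cor:deductible}
In model (a), consider any tariff with an optimal strategy. Then there is a contract with a flat premium and a deductible $d\in[0,\infty]$ per loss which has the same mean transfer, and for which neither $U$ nor $V$ is larger.
\end{corollary}

\begin{proof}
Under a flat premium with deductible $d$, it is optimal to report every loss. This contract has $U_d=(g(d)/\mu)^2$ and $V_d=\E[(Y\wedge d)^2]/\E[Y^2]$. The level of the premium affects neither number, and we use it to match the mean transfer.

If $U\geq1$, we take $d=0$. If $U=0$, then $V\geq1$ by \eqref{eq:tradeoff}, and we take $d=\infty$. Otherwise, we choose $d\in(0,\infty)$ with $g(d)=\mu\sqrt U$. Then $U_d=U$, and \eqref{eq:tradeoff} with $C=1$ gives
\begin{equation*}
V\,\E[Y^2]\geq\E[Y^2]-\E[(Y-d)_+^2]-2d\,g(d)=\E[(Y\wedge d)^2].\qedhere
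\end{equation*}
\end{proof}

A tariff with full cover and premium rate $\pi$, together with an optimal strategy, is called \textit{Bayesian} if the claims paid up to time $t$ minus $\int_0^t\pi_s\diff s$ form a martingale in the filtration of the reported claim times and sizes. For such tariffs, risk transfer disappears under the same condition as in Theorem~\ref{thm:main}.

\begin{corollary}
Every Bayesian tariff satisfies $U\leq\E[Y^2]/(\mu^2D)$. Hence, in model (a), and in model (b) with $\int_0^\infty K(u)\diff u=\infty$, every sequence of Bayesian tariffs with $T\to\infty$ satisfies $\liminf V\geq1$.
\end{corollary}

\begin{proof}
The quadratic variation of the martingale is the sum of the squared reported claims. Therefore, $\Var(R)\leq\E[X^2]\leq\lb T\,\E[Y^2]$. The claims follow from \eqref{eq:dispersion} and Theorem~\ref{thm:general}.
\end{proof}

\section{Explicit and numerical examples}
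\label{sec:examples}
We return to linear credibility and arbitrary utility functions. First, let $\lambda$ be constant in time, with any distribution of finite positive variance. Then $K\equiv1/\beta$ with $\beta=\lb/\Var(\lambda)$, and $D=T/\beta$. We define $H(b)=\int_0^bp(y)/c(y)\diff y$.

\begin{thm}
\label{thm:static}
For a constant intensity, the equilibrium is unique. It is determined by
\begin{equation}
\label{eq:static}
\frac{T-t}{\beta}=\int_0^{b_t}\frac{e^{H(b_0)-H(y)}}{c(y)}\diff y,\qquad t\in[0,T],
\end{equation}
and its premium rate is
\begin{equation*}
\pi_t=c(b_t)\,\frac{\beta\lb+M_{t-}}{z_t},\qquad z_t=\beta+\int_0^tp(b_s)\diff s=\beta e^{H(b_0)-H(b_t)}.
\end{equation*}
If $\lambda$ is gamma distributed, this tariff is Bayesian.
\end{thm}

\begin{proof}
Let $b$ be an equilibrium and $z_t=\beta+\int_0^tp(b_s)\diff s$. Then $\ell(t,s)=1/z_s$ solves \eqref{eq:ell}, and $k(t,s)=1/z_t$ solves \eqref{eq:normal}. The latter gives the premium by \eqref{eq:premium}. Equation \eqref{eq:equilibrium} becomes $z_sb_s=\int_s^Tg(b_t)\diff t$. Differentiating, we obtain
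\begin{equation*}
b'=-\frac{c(b)}{z},\qquad z'=p(b),\qquad z_0=\beta,\qquad b_T=0.
\end{equation*}
Hence $\log z+H(b)$ is constant, and separation of variables leads to \eqref{eq:static}. For $t=0$, the right-hand side of \eqref{eq:static} is strictly increasing in $b_0$. This determines $b_0$ and then every $b_t$. Existence follows from Theorem~\ref{thm:equation}.

If $\lambda$ is gamma distributed, its shape is $\beta\lb$ and its rate is $\beta$. The likelihood of the reported times and sizes before $t$ is proportional to $\lambda^{M_{t-}}e^{-\lambda(z_t-\beta)}$. So the posterior mean of $\lambda$ is $(\beta\lb+M_{t-})/z_t$, and $\pi$ is the conditional rate of claim payments.
\end{proof}

\begin{corollary}
\label{cor:silence}
Let the intensity be constant and the losses exponential. As $T\to\infty$,
\begin{equation*}
b_0\sim\mu\log T,\qquad\E[M_T]\sim\beta\lb\log T,
\end{equation*}
and for every $u\in(0,1)$,
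\begin{equation*}
\Prob(M_{T-T^u}=0)\longrightarrow\E\big[e^{-\beta\lambda(1/u-1)}\big].
\end{equation*}
In particular, for every $\varepsilon\in(0,1)$, the probability that any claim is reported during $[0,(1-\varepsilon)T]$ tends to zero.
\end{corollary}

\begin{proof}
Here $H(b)=\log(1+b/\mu)$. With $x_t=b_t/\mu$, Theorem~\ref{thm:static} reads
\begin{equation}
\label{eq:staticexp}
z_t=\beta\,\frac{1+x_0}{1+x_t},\qquad T-t=\beta(1+x_0)\int_0^{x_t}\frac{e^y}{(1+y)^2}\diff y.
\end{equation}
The logarithm of the integral is asymptotic to its upper limit as that limit grows. Therefore $x_0\sim\log T$, and $\E[M_T]=\lb(z_T-\beta)=\beta\lb x_0$. For $t=T-T^u$, we get $x_t\sim u\log T$ and thus $z_t\to\beta/u$. The limit follows from $\Prob(M_t=0)=\E[e^{-\lambda(z_t-\beta)}]$. For the last claim, we let $u\uparrow1$.
\end{proof}

In this example $D\bar p=x_0\sim\log D$, so the lower bound in \eqref{eq:exp} is asymptotically attained. The second example attains the upper bound up to a factor of two. Its proof uses a standard property of planar cooperative systems, see \cite{Smith}.

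\begin{thm}
Let $K(u)=\kappa e^{-\gamma u}$ with $\kappa,\gamma>0$, and let the losses be exponential. As $T\to\infty$, we have $D\to\kappa/\gamma$ and, uniformly over all equilibria, $\bar p\to e^{-x^*}$. Here, $x^*$ is the unique positive solution of
\begin{equation*}
\frac{\kappa}{\gamma}\,e^{-x}=\frac12\,x(x+2).
\end{equation*}
\end{thm}

\begin{proof}
By scaling, we may take $\mu=1$. Let $b$ be an equilibrium. The solution of \eqref{eq:ell} is $\ell(t,s)=e^{-\gamma(t-s)}v_s$, where $v'=2\gamma(\kappa-v)-p(b)v^2$ and $v_0=\kappa$. By \eqref{eq:equilibrium}, we have $b=vw$ with $w_s=\int_s^Te^{-\gamma(t-s)}e^{-b_t}\diff t$. So $(v,w)$ stays in the rectangle $[0,\kappa]\times[0,1/\gamma]$ and solves
\begin{equation*}
v'=2\gamma(\kappa-v)-v^2e^{-vw},\qquad w'=\gamma w-e^{-vw}.
\end{equation*}
The off-diagonal entries of the Jacobian, $v^3e^{-vw}$ and $we^{-vw}$, are nonnegative. The velocity $(v',w')$ solves the linearized system, so it cannot leave the closed positive or the closed negative quadrant. Before it enters one of them, neither component changes sign. Hence, $[0,T]$ splits into at most two intervals on which both $v$ and $w$ are monotone, and
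\begin{equation*}
\int_0^T(|v'_t|+|w'_t|)\diff t\leq2\kappa+2/\gamma.
\end{equation*}
At a zero of the vector field, $x=vw$ satisfies $w=e^{-x}/\gamma$ and $v=\gamma xe^x$, and then $x(x+2)e^x=2\kappa/\gamma$. Thus, for every $\delta>0$, the speed is bounded away from zero on the compact part of the rectangle where $|vw-x^*|\geq\delta$. The time during which $|b_t-x^*|\geq\delta$ is therefore bounded independently of $T$ and of the equilibrium, which proves the claim.
\end{proof}

We close with numerical values for a constant intensity and exponential losses. Since $c(b)=-zb'$, we obtain from \eqref{eq:staticexp} that $S=(1+x_0)\log(1+x_0)/D$, and we have seen that $\bar p=x_0/D$. Table~\ref{tab:values} evaluates these formulas.

\begin{table}[h]
\centering
\caption{The equilibrium for a constant intensity and exponential losses}
\label{tab:values}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{l c c c c c}
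\toprule
Overdispersion $D$ & 1.53 & 4.48 & 20.8 & 91.8 & 458\\
\midrule
Initial barrier $b_0/\mu$ & 1 & 2 & 4 & 6 & 8\\
Reported fraction $\bar p$ & 0.65 & 0.45 & 0.19 & 0.065 & 0.017\\
Insured share $S$ & 0.90 & 0.74 & 0.39 & 0.15 & 0.043\\
\bottomrule
\end{tabular}
\end{table}

Here, $D$ is the expected number of losses times the squared coefficient of variation of $\lambda$. If this coefficient is one, the second column describes drivers who have on average $0.1$ losses per year for 45 years. They report fewer than half of their losses. The fourth column describes small fleets with about two losses per year over the same period. For them, only 15\% of the loss amount remains insured.

\begin{remark}
Several questions are left open. We have proved uniqueness of the equilibrium only for a constant intensity, although Theorem~\ref{thm:main} applies to all equilibria. The existence of Bayesian tariffs is shown only in the gamma model. Section~\ref{sec:general} does not cover policyholders whose reporting is risk averse. Finally, we have excluded discounting, which weakens the effect of a claim on distant premiums.
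\end{remark}

\end{document}
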